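# MULTIPLE REGRESSION WITH TWO OR MORE PREDICTORS: INADMISSIBILITY OF THE MAXIMUM LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictand and $p$ predictors are jointly normal with unknown covariance matrix, and $n\ge p+3$ observations are taken. For $p\ge3$, Baranchik improved on the maximum likelihood estimators of the regression function, of the regression coefficients, and of the mean of the predictand when the predictor means are known. With the same losses, we give one explicit estimator that is everywhere better in all three problems for every $p\ge2$. This settles the case of two predictors, which he left open for the regression function. For $n\ge5$ the condition $p\ge2$ is also necessary.

## SECTION 1. INTRODUCTION

We study three problems of estimation from a normal sample of one predictand and $p$ predictors. The quantities to be estimated are

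(i) the regression function,

(ii) the vector of regression coefficients, and

(iii) the mean of the predictand, the predictor means being known.

The covariance matrix and the mean of the predictand are unknown in all three. The losses are given in section 2.1.

Stein [16] showed that the maximum likelihood estimator is inadmissible in (ii) for $p\ge3$, and admissible in (i) for $p=1$, $n\ge6$. (We quote [16] from the summary in [1].) Baranchik [1, 3] found explicit improvements in all three problems for $p\ge3$, by shrinking with a function of the multiple correlation coefficient $R$. He closed [1] with the question of admissibility in (i) for $p=2$.

Takada [20] enlarged Baranchik's family, Lin and Bodo [12] gave generalized Bayes estimators, and Zidek [21] derived unbiased estimates of risk. Dicker [7], Huber and Leeb [9] and Spiess [14] studied the asymptotic behavior, the conditional behavior and an application of such estimators. The domination results in this line of work need three or more predictors. Brown [5] proved inadmissibility in (iii) for $p\ge2$ when the covariance matrix of the predictors is known. He also considered unknown variances, and the dominating estimators he displays are for $p\ge3$. We know of no earlier improvement, in any of the three problems, for two predictors with unknown covariance matrix.

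Our main result, Theorem 4, is the following. Let $\hat\beta$ be the least squares coefficient vector, $S$ the residual sum of squares, and $\bar Y,\bar Z$ the sample means of predictand and predictors. *If $p\ge2$, $n\ge p+3$ and*

$$0<c\le\frac{2}{5(n-p+1)}\Big(p-2+\frac{6p-10}{3n-14}\Big),$$

*then*

$$\tilde\beta=\Big(1-\frac{cS}{\sum Y_i^2}\Big)\hat\beta,\qquad \tilde\alpha=\bar Y-\tilde\beta'\bar Z$$

*has strictly smaller risk than the maximum likelihood estimator, at every parameter point, in each of (i), (ii) and (iii).* By Theorem 6, no improvement is possible in any of the three when $p=1$ and $n\ge5$.

For (ii) this corrects a statement in [1, section 3.1], where $\hat\beta$ is reported to be admissible for $p=2$, $n\ge6$. That is true when the means are known, but false in the model of [1], where they are not. The improvement uses the information that $\bar Y^2$ carries about the variance of the predictand. Stein [17] used the sample mean in this way to improve the estimator of a normal variance.

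Section 2 computes the risks and compares regression with the estimation of a normal mean. Section 3 gives the improved estimators. Section 4 proves the converse and treats $k$ samples with a common covariance matrix. There, provided $n\ge p+k+3$, the estimator $\hat\beta$ is inadmissible exactly when $p+k\ge3$.

## SECTION 2. THE RISK OF A SHRUNKEN REGRESSION ESTIMATOR

### 2.1 The problem.

Let

$$Y_i=\alpha+\beta'Z_i+e_i,\qquad i=1,\dots,n,$$

where the $Z_i$ are $N_p(\xi,\Gamma)$ with $\Gamma$ nonsingular, the $e_i$ are $N(0,\sigma^2)$, and all are independent. Put

$$L_\alpha=\frac{\{\tilde\alpha-\alpha+(\tilde\beta-\beta)'\xi\}^2}{\sigma^2},\qquad L_\beta=\frac{(\tilde\beta-\beta)'\Gamma(\tilde\beta-\beta)}{\sigma^2}. \tag{2.1.1}$$

The loss is $L_\alpha+L_\beta$ in (i) and $L_\beta$ in (ii), all parameters being unknown. In (iii) the loss is $L_\alpha$, and $\xi=0$ is known. We call one estimator *everywhere better* than another if its risk is strictly smaller at every parameter point.

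Let $V=\sum(Z_i-\bar Z)(Z_i-\bar Z)'$. The maximum likelihood estimators are $\hat\beta=V^{-1}\sum(Z_i-\bar Z)Y_i$ and $\hat\alpha=\bar Y-\hat\beta'\bar Z$. Write

$$Q=\hat\beta'V\hat\beta,\qquad H=n\bar Y^2,\qquad S=\sum Y_i^2-Q-H,$$

$$m=n-1,\qquad \nu=m-p,\qquad d=\nu-2=n-p-3.$$

We assume $d\ge0$, which is the condition for $\hat\beta$ to have finite risk. That risk is $p/(d+1)$.

Our estimators have the form

$$\tilde\beta=(1-v)\hat\beta,\qquad \tilde\alpha=(1-\epsilon v)\bar Y-\tilde\beta'\bar Z, \tag{2.1.2}$$

where $\epsilon$ is $0$ or $1$ and $v=v(Q,S,H)$ is homogeneous of degree zero. They are equivariant under nonsingular affine transformations of the predictors and under changes of scale of the predictand. So, as in [1], it suffices to compute risks at

$$\xi=0,\qquad\Gamma=I_p,\qquad\sigma=1.$$

With this normalization set

$$b=\|\beta\|^2,\quad\tau=1+b,\quad\rho=b/\tau,\quad\mu=\sqrt n\,\alpha,\quad\ell=\mu^2/\tau,$$

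$$y=\sqrt n\,\bar Y,\qquad w=y-\mu,\qquad z=\sqrt n\,\bar Z.$$

Then $(V,\hat\beta)$, $S$ and $(y,z)$ are independent. The matrix $V$ is Wishart with $m$ degrees of freedom and scale $I_p$, and $\hat\beta$ given $V$ is $N(\beta,V^{-1})$. Also $S$ is $\chi^2_\nu$ and $y$ is $N(\mu,\tau)$. Finally,

$$z=\beta w/\tau+\zeta,\qquad \zeta\sim N(0,\,I_p-\beta\beta'/\tau)\ \text{ independent of }y. \tag{2.1.3}$$

The error in the intercept is

$$\sqrt n(\tilde\alpha-\alpha)=(w-\hat\beta'z)-v(\epsilon y-\hat\beta'z). \tag{2.1.4}$$

### 2.2 Six moments.

Define the following functions of $s>0$:

$$\eta=\frac{\tau s}{1+\tau s},\qquad\lambda=\ell\eta,\qquad\gamma=\frac{d\rho\eta}{1+s},$$

$$g=p\eta+\gamma,\qquad g_0=g-(p-1)\rho\eta,\qquad h=\eta+\lambda(1-\eta),$$

$$G=(1+s)^{d/2}(1+\tau s)^{-(p+d)/2},\qquad M=(1-\eta)^{1/2}e^{-\lambda/2}=Ee^{-sH/2}.$$

Note that $0\le\gamma\le d\eta$. With primes denoting derivatives in $s$,

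$$s\eta'=\eta(1-\eta),\qquad -2sG'=gG,\qquad -2sM'=hM. \tag{2.2.1}$$

For a function $W$ of $(\hat\beta,y,z)$ write

$$[W]=(d+1)\,E\{We^{-s(Q+H)/2}\}\big/(GM).$$

**Lemma 1.** *For every $s>0$,*

$$[(\hat\beta-\beta)'\hat\beta]=p-g,\qquad s[\|\hat\beta\|^2]=g_0, \tag{2.2.2}$$

$$[-(w-\hat\beta'z)\hat\beta'z]=p-g+\gamma-\gamma\lambda,\qquad s[(\hat\beta'z)^2]=g_0+\rho\eta(\eta+\gamma)(\lambda-1), \tag{2.2.3}$$

$$[(w-\hat\beta'z)y]=(d+1)(1-h),\qquad s[y^2-2y\hat\beta'z]=(d+1)\{h+\rho\eta(h-2)\}. \tag{2.2.4}$$

*Proof.* The $N(\beta,V^{-1})$ density multiplied by $e^{-sQ/2}$ equals the $N(\beta/(1+s),V^{-1}/(1+s))$ density multiplied by

$$(1+s)^{-p/2}\exp\Big\{-\frac{s\,\beta'V\beta}{2(1+s)}\Big\}.$$

The exponential factor turns the density of $V$ into $\{(1+s)/(1+\tau s)\}^{m/2}$ times the Wishart density with inverse scale $I_p+s\beta\beta'/(1+s)$. Under that Wishart law, the mean of $V^{-1}$ is the inverse scale divided by $m-p-1=d+1$. The total mass is $G(1+s)/(1+\tau s)=G(1-\rho\eta)$. Therefore

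$$[1]=(d+1)(1-\rho\eta),\qquad[\hat\beta]=\frac{(d+1)\beta}{1+\tau s},\qquad[\hat\beta\hat\beta']=\frac{I_p+\{1+d/(1+s)\}\beta\beta'}{1+\tau s}.$$

Taking traces gives (2.2.2). For $t=\beta'\hat\beta$ the same formulas give

$$s[t]=(d+1)\rho\eta,\quad s[t^2]=b(\eta+\gamma),\quad[\tau-t]=d+1,\quad[t(\tau-t)]=\frac{db}{1+s}=\frac{\tau\gamma}{\eta}. \tag{2.2.5}$$

Next, the weight $e^{-sy^2/2}/M$ changes the law of $y$ to $N(\mu(1-\eta),\tau(1-\eta))$. Denote expectation under this weight by $E_s$. By (2.1.3),

$$sE_sy^2=h,\qquad E_s(wy)=\tau(1-h),\qquad E_s(yz)=(1-h)\beta,$$

$$E_s(wz)=\{1+\eta(\lambda-1)\}\beta,\qquad E_s(zz')=I_p+\eta(\lambda-1)\beta\beta'/\tau.$$

Hence the four left sides in (2.2.3) and (2.2.4) are, in order,

$$[(\hat\beta-\beta)'\hat\beta]-\frac{\eta(\lambda-1)}{\tau}[t(\tau-t)],\qquad s[\|\hat\beta\|^2]+\frac{\eta(\lambda-1)}{\tau}s[t^2],$$

$$(1-h)[\tau-t],\qquad h[1]-2(1-h)s[t].$$

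Now substitute (2.2.2) and (2.2.5). Q.E.D.

### 2.3 Comparison with the estimation of a normal mean.

Let $\Theta$ be a random $p$-vector with $\|\Theta\|^2$ distributed as $b\chi^2_{p+d}$, and let $X$ given $\Theta$ be $N(\Theta,I_p)$. Take $(X,\Theta)$ independent of $(S,H)$, and put $Q^*=\|X\|^2$. Conditioning on $\Theta$ shows that $Ee^{-sQ^*/2}=G$.

**Theorem 1.** *Let $n\ge p+3$. Under the normalization of section 2.1, every measurable $v$ satisfies*

$$(d+1)\,E\|\{1-v(Q,S,H)\}\hat\beta-\beta\|^2\ \le\ E\|\{1-v(Q^*,S,H)\}X-\Theta\|^2. \tag{2.3.1}$$

*Both sides equal $p$ when $v=0$.*

*Proof.* For bounded measurable $f$ we claim that

$$(d+1)E\{(\hat\beta-\beta)'\hat\beta f(Q)\}=E\{(X-\Theta)'Xf(Q^*)\},$$

$$(d+1)E\{\|\hat\beta\|^2f(Q)\}=E\{Q^*f(Q^*)\}-(p-1)b\,Ef(Q^*+\tau\chi^2_2),$$

where $\chi^2_2$ is independent of $Q^*$. Each side is the integral of $f$ against a finite signed measure on $[0,\infty)$. By uniqueness of Laplace transforms it suffices to take $f(x)=e^{-sx/2}$.

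By Stein's identity [18], the first right side is then $E\{(p-sQ^*)e^{-sQ^*/2}\}=(p-g)G$. The second is $gG/s-(p-1)bG/(1+\tau s)=g_0G/s$. Both agree with (2.2.2), which proves the claim.

For bounded $v$, condition on $(S,H)$, expand the squares, and use the first identity with $f=v$ and the second with $f=v^2$. This gives (2.3.1).

For general $v$ we may suppose that the right side is finite. Replace $v$ by $v1\{|v|\le j\}$ and let $j\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. Q.E.D.

**Corollary.** *Let $n\ge p+3$. Suppose that $\{1-f(\|X\|^2/S)\}X$ has risk at most $p$ for every $\theta$, when $X\sim N(\theta,I_p)$ and $S\sim\chi^2_\nu$ are independent. Then (2.1.2), with $v=f(Q/S)$ and $\epsilon=0$, is at least as good as the maximum likelihood estimator in (i), (ii) and (iii).*

*Proof.* Theorem 1 gives (ii). Since $v$ does not involve $H$, the variables $w-\beta'z\sim N(0,1)$, $z\sim N(0,I_p)$ and $\tilde\beta$ are independent. Hence $nEL_\alpha=1+EL_\beta$, which gives (i) and (iii). Q.E.D.

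The corollary needs neither monotonicity nor smoothness of $f$. Applied to the minimax estimators of [2], it yields the families of [1, 3, 20]. It gives no improvement for $p=2$, where $X$ is admissible. In that case we must let $v$ depend on $H$.

### 2.4 An integral for the risk.

Let $p\ge2$ and

$$v=\frac{cS}{Q+H+\delta S},\qquad\delta\in\{0,1\},\qquad\kappa=c(\nu+2)>0.$$

Up to a constant factor, each of our losses has the form $\|W_0-vW_1\|^2$, where $W_0$ is the error of the maximum likelihood estimator and $W_0,W_1$ are functions of $(\hat\beta,y,z)$. Put $\Delta=E\|W_0-vW_1\|^2-E\|W_0\|^2$. We use

$$\frac1x=\frac12\int_0^\infty e^{-sx/2}ds,\qquad\frac1{x^2}=\frac14\int_0^\infty se^{-sx/2}ds,$$

$$E(Se^{-\delta sS/2})=\nu(1+\delta s)^{-\nu/2-1},\qquad E(S^2e^{-\delta sS/2})=\nu(\nu+2)(1+\delta s)^{-\nu/2-2}.$$

They give

$$\frac{(d+1)\Delta}{c\nu}=\int\Big\{-[W_0'W_1]+\frac\kappa4\,\frac{s[\|W_1\|^2]}{1+\delta s}\Big\}\,dP_\delta,\qquad dP_\delta=\frac{GM\,ds}{(1+\delta s)^{\nu/2+1}}. \tag{2.4.1}$$

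To justify the interchange of integrals, note that $GM=O(s^{-3/2})$, so $P_\delta$ is finite. By Lemma 1, $s[\|W_1\|^2]$ is bounded in $s$. Tonelli's theorem therefore gives $E\|vW_1\|^2<\infty$. The cross term is then absolutely integrable by the Schwarz inequality.

## SECTION 3. TWO OR MORE PREDICTORS

### 3.1 A family of better estimators of $\beta$, when $p\ge2$.

The conditions on $r$ below are of the kind introduced in [1, section 2.2] and [2]. What is new is the argument $F$, which includes $H$, and a bound that stays positive at $p=2$.

**Theorem 2.** *Let $p\ge2$, $n\ge p+3$ and $F=(Q+H)/S$. Let $r$ be nondecreasing on $(0,\infty)$, with*

$$0\le r\le c_0=\frac{2}{n-p+1}\Big(p-2+\frac{p}{n-3}\Big).$$

*Then $\{1-r(F)/F\}\hat\beta$ is at least as good as $\hat\beta$ in problem (ii). It is everywhere better if $r$ is neither identically $0$ nor identically $c_0$.*

*Proof.* Put $U=Q^*+H$ and write $r$ for $r(U/S)$. By Theorem 1 it suffices to consider the sign of

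$$\Delta^*=E\Big\{\frac{S^2r^2Q^*}{U^2}-\frac{2Sr}{U}(X-\Theta)'X\Big\}.$$

Since $U$ is stochastically at least $\chi^2_3$, we have $E(1/U)<\infty$, and both terms are integrable.

If $r$ is smooth with bounded derivative, apply Stein's identity given $(\Theta,S,H)$. Dropping the nonnegative term $2Q^*r'/U$ gives

$$E\Big\{\frac{Sr}{U}(X-\Theta)'X\Big\}\ge E\Big\{\frac{Sr}{U^2}(pU-2Q^*)\Big\}. \tag{3.1.1}$$

Smoothing $r$ by convolution and using dominated convergence extends (3.1.1) to every $r$ in the theorem.

For fixed $U$, $r(U/S)$ is nonincreasing in $S$. Weighting the law of $S$ by $S$ gives the $\chi^2_{\nu+2}$ law. Chebyshev's covariance inequality therefore yields

$$E(S^2r^2\mid U)\le c_0E(S^2r\mid U)\le c_0(\nu+2)E(Sr\mid U). \tag{3.1.2}$$

The first inequality is strict if $r$ is a constant in $(0,c_0)$. The second is strict if $r$ is not constant. Combining (3.1.1) and (3.1.2), we get

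$$\Delta^*\le-\frac{2p}{n-3}\,E\Big\{\frac{Sr}{U^2}\big((n-3)H-Q^*\big)\Big\}. \tag{3.1.3}$$

By (2.2.1) and the relation $n-3=p+d$,

$$E\{((n-3)H-Q^*)e^{-sU/2}\}=GM\,\frac{(n-3)h-g}{s}=GM\Big\{\frac{(n-3)\mu^2}{(1+\tau s)^2}+\frac{d}{1+s}\Big\}.$$

The right side is the Laplace transform of a nonnegative measure, namely $(n-3)\mu^2$ times the law of $U+\tau\chi^2_4$ plus $d$ times the law of $U+\chi^2_2$, with independent summands. Hence $E\{(n-3)H-Q^*\mid U\}\ge0$. As $S$ is independent of $(Q^*,H)$, the right side of (3.1.3) is not positive. Q.E.D.

### 3.2 An everywhere better estimator of $(\alpha,\beta)$, when $p\ge2$.

The next estimator is that of James and Stein [11], applied to all $p+1$ coefficients as in Sclove [13]. The classical theory covers loss measured at the observed values of the predictors. It does not cover (2.1.1), which involves the unknown $\xi$ and $\Gamma$; see [9].

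**Theorem 3.** *Let $p\ge2$, $n\ge p+3$ and $0<c\le(p-1)/(n-p+1)$. Then*

$$\Big(1-\frac{cS}{Q+H}\Big)(\hat\alpha,\hat\beta) \tag{3.2.1}$$

*is everywhere better than $(\hat\alpha,\hat\beta)$ in problem (i).*

*Proof.* Use (2.4.1) with $\delta=0$ and

$$W_0=(w-\hat\beta'z,\ \sqrt n(\hat\beta-\beta)),\qquad W_1=(y-\hat\beta'z,\ \sqrt n\,\hat\beta).$$

Let $\langle\cdot\rangle$ denote the mean under $P_0$, normalized to be a probability. Put $J_1=\langle[W_0'W_1]\rangle$ and $J_2=\langle s[\|W_1\|^2]\rangle$. Since $\kappa\le p-1$, we have to prove that $J_1>(p-1)J_2/4$.

Integrate the derivatives of $sGM$ and $s\eta GM$ over $(0,\infty)$. The boundary terms vanish, so (2.2.1) gives

$$\langle g+h\rangle=2,\qquad\langle\eta(g+h)\rangle=\langle\eta(4-2\eta)\rangle. \tag{3.2.2}$$

Since $g+h\ge\gamma+3\eta$, the second identity implies $\langle\eta(\eta+\gamma)\rangle\le4\langle\eta(1-\eta)\rangle$. Multiplying by $\ell$, we obtain

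$$\langle\lambda(\eta+\gamma)\rangle\le4\langle h-\eta\rangle. \tag{3.2.3}$$

Since $g\ge2\eta$, the same identity also implies

$$\langle\eta(h-2)\rangle=\langle\eta(2-2\eta-g)\rangle\le\langle\eta(2-4\eta)\rangle\le\tfrac14. \tag{3.2.4}$$

Now use Lemma 1, these three displays, and the relation $n+1=(d+1)+(p+3)$:

$$\begin{aligned}
J_1&=\langle(n+1)(p-g)+\gamma-\gamma\lambda+(d+1)(1-h)\rangle\\
&=(d+1)(p-1)+(p+3)(p-2+\langle h\rangle)+\langle\gamma-\gamma\lambda\rangle\\
&\ge(d+1)(p-1)+(p+3)(p-2)+\langle(p-1)h+\gamma+4\eta\rangle,\\[4pt]
J_2&\le(n+1)\langle g\rangle+4\langle h\rangle+(d+1)\big(\langle h\rangle+\tfrac14\big)\\
&=\tfrac94(d+1)+8+(p-1)\langle g\rangle.
\end{aligned}$$

If $p\ge3$, then $\langle g\rangle\le2$ and $(p-1)/2\le p-2$ give

$$\tfrac14(p-1)J_2\le\tfrac9{16}(d+1)(p-1)+\tfrac12(p-1)(p+3)<J_1.$$

If $p=2$, then $g=2\eta+\gamma$, so $J_1\ge d+3+2\langle\eta\rangle$. Since $\gamma\le d$,

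$$\tfrac14J_2\le\tfrac9{16}(d+1)+2+\tfrac14d+\tfrac12\langle\eta\rangle<J_1.$$

Q.E.D.

### 3.3 Inadmissibility of $\hat\alpha$ when $p\ge2$: one estimator for all three problems.

Once $v$ depends on $\bar Y$, it is no longer independent of $\bar Z$. So (iii) does not reduce to (ii) as it did in the corollary, and the term $-\gamma\lambda$ in (2.2.3) has to be controlled. The next lemma does this.

**Lemma 2.** *Let $A\in\{\frac12,1,\frac32,\dots\}$ and $\ell\ge0$. Let $\eta$ have a density on $(0,1)$ proportional to $D(\eta)(1-\eta)^Ae^{-\ell\eta/2}$, where $D$ is positive, bounded and nonincreasing. Then*

$$E\frac{\eta}{1-\eta}\le\frac1A,\qquad E\frac{\ell\eta^2}{1-\eta}\le\frac{3}{3A-1}.$$

*Proof.* Removing a nonincreasing factor from a density cannot lower the mean of a nondecreasing function. Removing $De^{-\ell\eta/2}$ gives the first bound. For the second, take $D=1$ and put $x=\ell/2$ and $f(\eta)=(1-\eta)^Ae^{-x\eta}$.

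Suppose first that $A\ge\frac32$. Then $f(1)=f'(1)=0$, so $\int_0^1\eta^2f''=2\int_0^1f$. Also $\sqrt{A(A-1)}\ge A-\frac23$. The inequality of arithmetic and geometric means gives

$$\frac{f''}{f}=\frac{A(A-1)}{(1-\eta)^2}+\frac{2Ax}{1-\eta}+x^2\ \ge\ \frac{2x\{A+\sqrt{A(A-1)}\}}{1-\eta}\ \ge\ \Big(2A-\frac23\Big)\frac{\ell}{1-\eta}.$$

Multiplying by $\eta^2f$ and integrating gives the bound.

For $A=\frac12$ and $A=1$, expand $e^{x(1-\eta)}$ in powers of $x$ and evaluate the beta integrals. This gives

$$E\frac{\ell\eta^2}{1-\eta}=\frac{\sum_{i\ge0}a_it_i}{\sum_{i\ge0}a_i},\qquad a_i=\frac{x^i}{i!\,(A+i+1)},$$

where $t_0=0$ and $t_i=4i/\{(A+i-1)(A+i)\}$ for $i\ge1$.

If $A=\frac12$, every $t_i$ is at most $16/3$, which is less than the required $6$. If $A=1$, then $t_i=4/(i+1)$ for $i\ge1$, and

$$\sum_{i\ge0} a_i\Big(t_i-\frac32\Big)\le-\frac34+\frac x6-\frac{x^2}{48}<0.$$

Q.E.D.

**Theorem 4.** *Let $p\ge2$, $n\ge p+3$ and*

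$$0<c\le\frac{2}{5(n-p+1)}\Big(p-2+\frac{6p-10}{3n-14}\Big).$$

*Then*

$$\tilde\beta=\Big(1-\frac{cS}{\sum Y_i^2}\Big)\hat\beta,\qquad\tilde\alpha=\bar Y-\tilde\beta'\bar Z \tag{3.3.1}$$

*is everywhere better than $(\hat\alpha,\hat\beta)$ under each of $L_\alpha$ and $L_\beta$. Hence it is everywhere better in each of the problems (i), (ii) and (iii).*

*Proof.* Use (2.4.1) with $\delta=1$. For $L_\beta$ take $(W_0,W_1)=(\hat\beta-\beta,\hat\beta)$. For $L_\alpha$ take $(W_0,W_1)=(w-\hat\beta'z,-\hat\beta'z)$.

Since $\nu/2+1=d/2+2$ and $ds/d\eta=1/\{\tau(1-\eta)^2\}$, the measure $(1-\eta)\,dP_1$ has a density in $\eta$ proportional to

$$(1+s)^{-2}(1-\eta)^Ae^{-\ell\eta/2},\qquad A=\frac{p+d-1}{2}=\frac{n-4}{2}.$$

As $s$ increases with $\eta$, Lemma 2 applies. Let $\langle\cdot\rangle$ now denote the mean under this density. Then $\Delta$ has the sign of

$$-\Big\langle\frac{[W_0'W_1]}{1-\eta}\Big\rangle+\frac\kappa4\Big\langle\frac{s[\|W_1\|^2]}{(1+s)(1-\eta)}\Big\rangle. \tag{3.3.2}$$

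By Lemma 1, $[W_0'W_1]$ is $p(1-\eta)-\gamma$ for $L_\beta$ and $p(1-\eta)-\gamma\lambda$ for $L_\alpha$. Use $\gamma\le d\eta$, Lemma 2, and $1/A\le3/(3A-1)$. In both cases the first mean in (3.3.2) is at least

$$K=p-\frac{3d}{3A-1}=p-2+\frac{6p-10}{3n-14}.$$

Again by Lemma 1, in both cases

$$0<s[\|W_1\|^2]\le(p+d)\eta+(d+1)\ell\eta^2.$$

Here $p+d=2A+1$ and $d+1\le2A$. Since $1+s>1$ and $A\ge\frac12$, the second mean in (3.3.2) is strictly less than

$$\frac{2A+1}{A}+\frac{6A}{3A-1}\le10.$$

The hypothesis on $c$ says that $\kappa\le2K/5$. So (3.3.2) is negative. Q.E.D.

For $L_\beta$ alone, (3.3.2) gives the exact range of $c$ when $n\ge2p+2$. In that case $\tilde\beta$ in (3.3.1), with $c>0$, is everywhere better than $\hat\beta$ if and only if

$$c\le\frac{2\{(p-2)(n-2)+2\}}{(n-p+1)(n-p-2)}. \tag{3.3.3}$$

Indeed, $p\le d+1$ gives $g_0\le\{p(1-\rho)+(d+1)\rho\}\eta\le(d+1)\eta$. So (3.3.2) is strictly less than

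$$-p+\frac dA+\frac{\kappa(d+1)}{4A},$$

and this quantity is nonpositive exactly when (3.3.3) holds.

Conversely, take $\ell=0$ and let $b\to\infty$. For fixed $\eta$ we have $s\to0$, $\gamma\to d\eta$ and $g_0\to(d+1)\eta$. By dominated convergence, (3.3.2) tends to the displayed quantity.

The estimator $\tilde\beta$ corresponds to $r(F)=cF/(1+F)$ in Theorem 2. So for $p=2$ and $n\ge6$, the constant $c_0=4/\{(n-1)(n-3)\}$ of that theorem cannot be raised above $4/\{(n-1)(n-4)\}$.

## SECTION 4. THE CRITICAL DIMENSION

### 4.1 Several samples.

The unknown intercept behaves like a third dimension, although it does not appear in $L_\beta$. To make this precise, consider $k$ independent normal samples of sizes $n_1,\dots,n_k\ge1$, with $n=\sum n_j$. They have unknown mean vectors and a common unknown covariance matrix, and hence a common $\beta$. By $k=0$ we mean one sample of size $n$ whose mean vector is known to be zero.

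Let $V,\hat\beta,Q,S$ be computed from the pooled within-sample sums of squares and products, uncentered if $k=0$. Put

$$m=n-k,\qquad\nu=m-p,\qquad d=\nu-2,\qquad H=\sum_{j=1}^k n_j\bar Y_j^2.$$

Normalize to $\Gamma=I_p$, $\sigma=1$. The law of $(V,\hat\beta,S)$ is the one described in section 2.1, with the new $m$. The variable $H$ is independent of these, and $H/\tau$ is noncentral chi-square with $k$ degrees of freedom.

**Theorem 5.** *Let $p\ge1$, $p+k\ge3$ and $n\ge p+k+2$. Then $\hat\beta$ is inadmissible under $L_\beta$. If $k\ge2$, an everywhere better estimator is*

$$\Big(1-\frac{S}{(\nu+2)(Q+S+100mH)}\Big)\hat\beta.$$

*Proof.* The case $k=1$ is in Theorem 2. For $k=0$ the statistics have the same law as the centered statistics of $n+1$ observations, so the result is that of [1, 3].

Let $k\ge2$ and $a=100m$. The derivation of (2.4.1) applies with $\delta=\kappa=1$ and with $M$ replaced by $Ee^{-saH/2}$. The moments (2.2.2) are unchanged. Let $\langle\cdot\rangle$ be the mean under the resulting measure, which is finite. Since $0\le g_0\le g$, it suffices to prove that $\frac54\langle g\rangle<1$.

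Put $t=\tau s$. Because $k\ge2$, $Ee^{-saH/2}$ is $(1+at)^{-1}$ times a nonincreasing function. So the density of $t$ is $(1+t)^{-(m-2)/2}(1+at)^{-1}$ times a nonincreasing function. Also $g\le(m-2)t/(1+t)$, and this bound is increasing. Therefore

$$\langle g\rangle\le\frac{(m-2)\int_0^\infty t(1+t)^{-m/2}(1+at)^{-1}dt}{\int_0^\infty(1+t)^{-(m-2)/2}(1+at)^{-1}dt}.$$

The numerator is at most $2/a$, since $t/(1+at)\le1/a$. Integrating only over $[0,1/m]$ shows that the denominator is at least $e^{-1/2}a^{-1}\log(1+a/m)$. Thus $\langle g\rangle\le2\sqrt e/\log101<4/5$. Q.E.D.

With two samples, then, the usual estimator of a single common slope is inadmissible whenever $n\ge5$.

### 4.2 Admissibility when $p+k\le2$.

The conclusion of the next theorem is essentially Stein's [16], with one observation fewer than in the results quoted in [1]. The proof uses Blyth's method [4] and a Schwarz bound of the kind found in Stein [15], Brown and Hwang [6] and Eaton [8].

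**Theorem 6.** *Let $p\ge1$, $p+k\le2$ and $n\ge p+k+3$. Then $\hat\beta$ is admissible under $L_\beta$. If $p=k=1$ and $n\ge5$, the maximum likelihood estimators are admissible in all three problems (i), (ii) and (iii).*

*Proof.* Restrict attention to the submodel in which the predictors are $N(0,I_p)$ and $\sigma=1$. Let $\theta\in\mathbb R^{p+k}$ consist of $\beta$ and, if $k=1$, of $\alpha$. Each loss is now the squared error in a subvector $\Pi\theta$. Given the predictors, $u=\hat\theta-\theta$ is centered normal, with a law free of $\theta$.

*The tail of $u$.* Each coordinate of $\hat\beta-\beta$ is distributed as a standard normal variable divided by an independent $(\chi^2_{\nu+1})^{1/2}$, and $\nu+1\ge4$. If $k=1$, then $\hat\alpha-\alpha=\bar e-\bar Z(\hat\beta-\beta)$, where $\bar e$ and $\bar Z$ are normal and independent of $\hat\beta$. Hence $P(\|u\|>t)=O(t^{-4})$. Splitting the expectation at $\|u\|=1/\|\omega\|$, we find a constant $C$ such that

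$$E\{\|u\|^2\sin^2(\omega'u)\}\le C\psi(\omega),\qquad\psi(\omega)=\|\omega\|^2\log\frac1{\|\omega\|},\qquad0<\|\omega\|\le\tfrac12. \tag{4.2.1}$$

*A bound on the Bayes risk.* Take a prior density $\phi^2$, with $\phi$ bounded and square integrable. Let $B(\phi)$ be the amount by which the integrated risk of $\hat\theta$ exceeds the Bayes risk, under the loss $\|\cdot-\theta\|^2$. Let $E_u$ denote expectation over $u$ given the predictors. When $\hat\theta=x$, the posterior mean is $x+E_u\{u\phi^2(x+u)\}/E_u\phi^2(x+u)$. Therefore

$$B(\phi)=E\int\frac{\|E_u\{u\phi^2(x+u)\}\|^2}{E_u\phi^2(x+u)}\,dx.$$

Write $\phi_\pm=\phi(x\pm u)$. By the symmetry of $u$,

$$E_u(u\phi_+^2)=\tfrac12E_u\{u(\phi_+-\phi_-)(\phi_++\phi_-)\},\qquad E_u(\phi_++\phi_-)^2\le4E_u\phi_+^2.$$

The Schwarz inequality now gives

$$B(\phi)\le E\Big\{\|u\|^2\int(\phi_+-\phi_-)^2dx\Big\}. \tag{4.2.2}$$

*The priors.* For $j\ge3$ let $\Omega_j=\{1/j<\|\omega\|<1/2\}$, and put

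$$N_j=\int_{\Omega_j}\frac{d\omega}{\psi(\omega)},\qquad\phi_j(\theta)=\frac1{N_j}\int_{\Omega_j}\frac{\cos(\omega'\theta)}{\psi(\omega)}\,d\omega.$$

As $p+k\le2$, we have $N_j\to\infty$, and so $\phi_j\to1$ pointwise. Plancherel's theorem, (4.2.1) and (4.2.2) give

$$B(\phi_j)\le\frac{4(2\pi)^{p+k}}{N_j^2}\int_{\Omega_j}\frac{E\{\|u\|^2\sin^2(\omega'u)\}}{\psi(\omega)^2}\,d\omega\le\frac{4(2\pi)^{p+k}C}{N_j}\to0.$$

*Conclusion.* Suppose that an estimator $T$ is at least as good as $\Pi\hat\theta$. Then $(T+\Pi\hat\theta)/2$ improves on the risk of $\Pi\hat\theta$ by at least $\frac14E_\theta\|T-\Pi\hat\theta\|^2$. The excess over the Bayes risk for a subvector is at most that for the whole vector. So

$$\int E_\theta\|T-\Pi\hat\theta\|^2\,\phi_j^2(\theta)\,d\theta\le4B(\phi_j)\to0.$$

By Fatou's lemma, $T=\Pi\hat\theta$ almost surely for some $\theta$. All distributions in the full model have the same null sets, so this holds at every parameter point. Q.E.D.

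Theorems 4 and 6 together show that, for $n\ge\max(5,p+3)$, the maximum likelihood estimator in each of (i), (ii) and (iii) is admissible if and only if $p=1$.

### 4.3 Choice of an estimator, and what remains open.

For the regression function we suggest (3.2.1) with $c=(p-1)/(n-p+1)$. At $\alpha=0$, $\beta=0$, the variable $Q+H$ is $\chi^2_{p+1}$ and is independent of $S$, of the predictors and of the direction of the fitted vector. The ratio of the risk to that of $(\hat\alpha,\hat\beta)$ at this point is therefore

$$\frac{E\{(1-v)^2(Q+H)\}}{p+1}=1-\frac{(p-1)(n-p-1)}{(p+1)(n-p+1)}.$$

With two predictors the saving approaches one third. By contrast, the constant in Theorem 4 is of order $n^{-2}$ when $p=2$, and that theorem is mainly of theoretical interest.

The new estimators depend on the origin chosen for $Y$, and any value fixed in advance may serve. In problem (ii) with $p=2$ and $n\ge6$, some use of the sample means is unavoidable. An estimator based only on the centered sums of squares and products is an estimator in the model with $k=0$ and $n-1$ observations, where Theorem 6 applies.

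We do not claim that the new estimators are admissible, or that they dominate those of [1] when $p\ge3$. Among the pairs $(p,n)$ with finite risk in problems (i)–(iii), the only one not decided here is $p=1$, $n=4$. General background on admissibility and on the Stein effect is in [10, 19].
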